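# Optimal Encodings of Integer Distributions in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programming languages based on knowledge compilation turn a distribution on $b$-bit integers into a binary decision diagram (BDD) over independent coin flips. The smallest general encoding known, BITWISE_INT of Cao et al. [2023], has $2^{b+1}-b-2$ decision nodes. We show that asymptotically half of these nodes are unnecessary, and that the optimal worst-case size is
$$2^b+\binom{b}{\lfloor b/2\rfloor}+O\!\left(\frac{2^b\log b}{b}\right).$$
The upper bound comes from a new exact encoding. The lower bound holds for every encoding and every variable order. For distributions specified by $\lambda$-bit integer weights, we show that the optimal size is $\Theta(2^b\min\{1,\lambda/b\})$.

## 1 Introduction

A probabilistic programming language (PPL) lets its user describe a distribution by writing a program that makes random choices. Dice [Holtzen et al., 2020] performs exact inference by compiling such a program to a BDD, and the cost of inference grows with the size of that BDD. Random integers must first be expressed through coin flips, and the way this is done matters. For an arbitrary distribution on $\{0,\dots,2^b-1\}$, Cao et al. [2023, Proposition 1] prove that the sequential encoding CATEG_INT has size $\Theta(b2^b)$, while their encoding BITWISE_INT has size $\Theta(2^b)$. Their proofs give the exact counts $b2^b-2^b+1$ and $2^{b+1}-b-2$.

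The distribution has $2^b-1$ free parameters, so the order $2^b$ cannot be improved in general. This leaves a factor of two undecided: *how large is the best encoding?*

The first contribution of this paper is an encoding, BUNDLE_INT, that represents every distribution exactly with
$$2^b+\binom{b}{\lfloor b/2\rfloor}+O\!\left(\frac{2^b\log b}{b}\right)=2^b\left(1+\sqrt{\frac{2}{\pi b}}+O\!\left(\frac{\log b}{b}\right)\right)$$
nodes. Asymptotically, this is one node per parameter.

The second contribution is a lower bound of $2^b+\binom{b}{\lfloor b/2\rfloor}-2$. It exceeds the parameter count and shows that both leading terms are optimal. We prove both bounds for every support size.

The third contribution concerns inputs of bounded precision, where the order of growth does improve. For $\lambda$-bit integer weights with $\lambda\le b$, we prove matching bounds of order $\lambda 2^b/b$.

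Section 2 illustrates the main idea. Section 3 describes the encodings and states the results. Sections 4 and 5 cover related work and conclude. All proofs are in Appendix A.

## 2 Motivation

Suppose the values $0,1,2,3$ have probabilities $0.2,\,0.15,\,0.075,\,0.025$, and the values $12,13,14,15$ have probabilities $0.05,\,0.1,\,0.175,\,0.225$. Each pair $\{z,z+12\}$ has mass $1/4$, and the following program produces the distribution.

```
J = discrete([0.2, 0.2, 0.3, 0.2, 0.1])
z = uniform(0, 4)
return if z < J then z else z + 12
```

The two low bits of the result are fair flips. The two high bits both equal the comparison $z\ge J$, so they share one chain of four nodes that chooses $J$. The exits of this chain lead to comparisons of $z$ with constants. Those comparisons do not depend on the probabilities. In a mixture of many such programs they are stored once, and each parameter costs one chain node.

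Now replace the pairs by $\{z+4,z+8\}$. The high bits become `01` or `10`, so we need a chain for the comparison and another for its negation. Each parameter now costs two nodes.

A pair is therefore cheap when its members are comparable bit by bit. We will decompose an arbitrary distribution into programs of this shape. Cheap pairs turn out to suffice until the unprocessed support has shrunk to about $\binom{b}{\lfloor b/2\rfloor}$, the size of a largest set of pairwise incomparable bit strings.

## 3 Representing Integer Distributions

### 3.1 Weighted BDDs

We use the model of Cao et al. [2023]. A BDD is an acyclic graph with terminals $0$ and $1$ and with $b$ roots, one for each output bit. Every decision node tests a flip and has a low and a high child. All paths test flips in a common order. The flips are independent and have arbitrary biases. The BDD *encodes* $p$ if the values of its roots have joint distribution exactly $p$, with no conditioning. Its *size* is the number of decision nodes.

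We identify integers with strings in $\{0,1\}^b$ and with subsets of $\{1,\dots,b\}$. Logarithms have base 2, and
$$N=2^b,\qquad W=\binom{b}{\lfloor b/2\rfloor}.$$
Let $m$ be the power of two with $b^2\le m<2b^2$.

### 3.2 Integer Encodings

#### 3.2.1 Bundles

Let $r$ be a nonnegative vector indexed by $\{0,1\}^b$, with support $R$. Sort $R$ by increasing $r$, breaking ties by integer value. A *cut* divides $R$ into an initial segment of *light* points and the remaining *heavy* points.

**Definition 1.** A *bundle* consists of distinct light points $x_1,\dots,x_m$ and heavy points $y_1,\dots,y_m$, all for the same cut, such that the coordinatewise difference $d=y_z-x_z\in\{-1,0,1\}^b$ does not depend on $z$. Its *width* is the number of coordinates on which $x_1,\dots,x_m$ do not all agree. It is *monotone* if $d\ge0$ or $d\le0$.

Number the pairs so that $r(x_1)\ge\dots\ge r(x_m)$, and put $\theta_z=r(x_z)/r(x_1)$. The *mass* of the bundle is $w=m\,r(x_1)$. Its *distribution* $q$ is
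$$q(x_z)=\frac{\theta_z}{m},\qquad q(y_z)=\frac{1-\theta_z}{m}\qquad(1\le z\le m).$$
Subtracting $wq$ from $r$ deletes the $m$ light points from the support. Topping up a light outcome with mass from a heavy one is the idea of the alias method [Walker, 1977]. A bundle makes $m$ such steps in the same direction, which lets the output bits share nodes.

#### 3.2.2 An Optimal Encoding

Algorithm 1 removes bundles until few points remain. The appendix shows that the required bundles exist for all sufficiently large $b$. For smaller $b$ we use BITWISE_INT.

> **Algorithm 1: BUNDLE_INT($p$)**
>
> 1. Set $r\gets p$. Throughout, $R$ denotes the current support of $r$.
> 2. While $|R|>N/b^2$:
>    - If $|R|\ge W+N/b$, choose a monotone bundle of least width. Otherwise choose any bundle of least width.
>    - Record its distribution $q$ as a component with mass $w$, and set $r\gets r-wq$.
> 3. Record each remaining $x\in R$ as a constant component with mass $r(x)$.
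> 4. Emit a program that selects a component according to its mass, using CATEG_INT, and returns a sample from it.

The emitted program first draws the selector flips. It then draws $m-1$ private flips for each bundle. Last, it draws $\log m$ fair flips that form a uniform *seed* $z\in\{1,\dots,m\}$, which all components share. The private flips $c_2,\dots,c_m$ of a bundle have $\Pr(c_j)=\theta_j/\theta_{j-1}$. The bundle returns $x_z$ if $c_2\wedge\dots\wedge c_z$ holds, and $y_z$ otherwise. The empty conjunction is true.

**Proposition 1.** *Let $b\ge2$ and $1\le n\le 2^b$.*

1. *Every distribution on $\{0,\dots,2^b-1\}$ with support size $n$ is encoded exactly by BUNDLE_INT. With variables in flip evaluation order, the BDD has size at most*
$$n+\min\{n,W\}+O\!\left(\frac{2^b\log b}{b}\right).$$
*The implied constant is absolute, and the construction takes $\mathrm{poly}(2^b)$ arithmetic operations and comparisons.*
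2. *There is a distribution with support size $n$ such that every BDD encoding it has size at least*
$$n+\min\{n,W\}-2.$$
*This holds even for diagrams that follow no variable order and test flips repeatedly.*

Taking $n=2^b$ gives the formula in the abstract. Its error term is $o(W)$, because $W\sim2^b\sqrt{2/(\pi b)}$.

Many BDD packages support *complemented edges*, through which a function and its negation share their nodes. This feature removes the second term.

**Corollary.** *With complemented edges, the optimal worst-case size for support size $n$ is between $n-1$ and $n+O(2^b\log b/b)$.*

#### 3.2.3 Bounded-Precision Weights

Suppose $p$ is proportional to a nonzero vector $v\in\{0,\dots,2^\lambda-1\}^N$, such as a table of counts. BITWISE_INT repeatedly chooses one half of the current subvector, with probability proportional to its sum. Each choice gives the next output bit. When $\lambda$ is small, many of these choices have equal biases.

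Let HOISTED_INT be the variant that uses a single flip for all choices with the same depth and bias, and draws its flips in order of depth. This is an instance of flip-hoisting [Cheng et al., 2021]. We show that it is optimal up to a constant factor.

**Proposition 2.** *For weights in $\{0,\dots,2^\lambda-1\}$ with $\lambda\ge 1$, HOISTED_INT is an exact encoding of size $O(2^b\min\{1,\lambda/b\})$. For all sufficiently large $b$, some such weight vector requires size $\Omega(2^b\min\{1,\lambda/b\})$ under every encoding. The constants do not depend on $\lambda$.*

For example, the uniform distribution on any nonempty set of $b$-bit integers has an exact encoding with $O(2^b/b)$ nodes.

## 4 Related Work

*Encodings in PPLs.* The closest work is that of Cao et al. [2023], whose model and size measure we use. CATEG_INT goes back to Sang et al. [2005]. Cao et al. also compare a uniform integer with a random threshold, in their treatment of Beta priors. Garg et al. [2024] obtain encodings of size polynomial in $b$ for discretized mixed-gamma densities. Cheng et al. [2021], extending the parameter sharing of Chavira and Darwiche [2008], show that order-preserving hoisting never enlarges a BDD. De Smet and Zuidberg Dos Martires [2024] speed up integer arithmetic by replacing BDDs with tensors and Fourier transforms. We know of no earlier worst-case improvement on BITWISE_INT for arbitrary distributions, and of no lower bound beyond the parameter count.

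*Sampling and circuit complexity.* Walker [1977] and Bringmann and Larsen [2013] study the time and memory needed to draw a sample. A multi-rooted BDD faces a further constraint, since each output bit is computed along its own path. Storing all functions of a few variables, as we do in Lemma 1, is the classical method of Shannon [1949] and Lupanov [1958]. Proposition 2 adapts the corresponding count for BDDs [Liaw and Lin, 1992]. Its lower bound uses a theorem of Rónyai et al. [2001] to handle real-valued biases.

*Extremal set theory.* Sperner [1928] proved that any family of more than $W$ sets contains a comparable pair, and Kleitman [1968] determined how many such pairs are forced. Our Lemma 3 needs many pairs that have the same difference, vary in few coordinates, and cross one cut of an arbitrary ordering. Its proof builds on counting along a random chain [Lubell, 1966; Noel et al., 2018] and on the standard halving argument for witness sets [see Kushilevitz et al., 1996].

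## 5 Conclusion

We determined the two leading terms of the worst-case BDD size of an integer distribution. The first counts the parameters. The second counts the outcomes that can be pairwise incomparable. We also determined the order of the optimal size at every input precision.

These results are asymptotic. The constants in our error term are large, and we claim no speedup at practical bit widths. The bounds concern a single distribution, and the behavior of these encodings under subsequent arithmetic remains to be studied.

## Appendix A: Proofs

### A.1 Optimal BDD Size of Integer Distributions (Proposition 1)

#### A.1.1 Preliminaries

Reducing an ordered BDD gives the canonical BDD for its functions and variable order, and never adds nodes [Bryant, 1986]. For an upper bound it therefore suffices to exhibit any BDD that respects the evaluation order.

In Sections A.1.2–A.1.4, $b$ exceeds a sufficiently large absolute constant, and
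$$\tau=\lceil7\log b\rceil.$$
As before, $R$ is the sorted support of a nonnegative vector $r$.

#### A.1.2 Encoding a Bundle

**Lemma 1.** *There is a library of at most $2^{b/2}+2m^2$ nodes on the seed flips with the following property. For every bundle of width $k$, the program in Section 3.2.2 has distribution $q$, and its output bits can be computed with at most $2m+4km/b$ additional nodes. If the bundle is monotone, or complemented edges are allowed, then $m+4km/b$ additional nodes suffice.*

*Proof.* Let $\sigma$ be the power of two with $b/4<\sigma\le b/2$. Put all Boolean functions of the last $\log\sigma$ seed flips in the library. This family is closed under restriction, so it takes at most $2^\sigma\le2^{b/2}$ nodes. Also include the functions $[z<j]$ and $[z\ge j]$ for $2\le j\le m$, each as a decision tree with fewer than $m$ nodes.

Any function of the seed now costs fewer than $m/\sigma<4m/b$ additional nodes. Indeed, we take a decision tree on the first $\log(m/\sigma)$ seed flips and direct its exits into the library.

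Let $G=c_2\wedge\dots\wedge c_z$. Since $1=\theta_1\ge\dots\ge\theta_m>0$, the biases $\theta_j/\theta_{j-1}$ are valid. Their product telescopes to $\Pr(G\mid z)=\theta_z$. Hence the output has distribution $q$.

We compute $G$ by a chain of $m-1$ nodes testing $c_2,\dots,c_m$. The low edge of the node for $c_j$ leads to $[z<j]$. Its high edge leads to the next node, or to $1$ if $j=m$. This is correct because, when $c_j$ is the first false flip, $G$ holds exactly if $z<j$. A second chain with negated exits computes $\neg G$.

Output bit $i$ falls into one of three cases.

- If $d_i=-1$, then bit $i$ is $1$ in every $x_z$ and $0$ in every $y_z$. The output bit is $G$.
- If $d_i=1$, the output bit is $\neg G$.
- If $d_i=0$, the output bit is bit $i$ of $x_z$, which is a function of the seed. It is nonconstant for at most $k$ indices $i$.

The third case costs at most $4km/b$ nodes in total. A monotone bundle needs only one of the two chains. With complemented edges, one chain serves for both. ∎

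#### A.1.3 Existence of Bundles

**Lemma 2.** *If $|R|>N/b^2$, there is a bundle of width at most $3\tau$.*

*Proof.* Put $k=3\tau$ and suppose there is no such bundle. Partition $\{0,1\}^b$ into $2^{b-k}$ subcubes by fixing the first $b-k$ coordinates. Consider a subcube containing $a$ points of $R$, and choose a cut that makes exactly $\lfloor a/2\rfloor$ of them light.

The subcube contains $\lfloor a^2/4\rfloor$ light–heavy pairs, and these have at most $3^k$ different differences. Distinct pairs with the same difference have distinct light ends, so any $m$ of them would form a bundle of width at most $k$. Thus $\lfloor a^2/4\rfloor\le(m-1)3^k$, which gives $a\le2\sqrt{m3^k}$.

Summing over the subcubes and using $(3/4)^{10.5}<2^{-4}$, we obtain
$$|R|\le2\sqrt m\,N\,(3/4)^{k/2}\le3b\cdot N\cdot b^{-4}\le N/b^2,$$
a contradiction. ∎

**Lemma 3.** *There is an absolute constant $C>0$ such that the following holds for every integer $h$ with $\tau\le h\le b^{2/3}$. If there is no monotone bundle of width at most $3h$, then*
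$$|R|\le W\left(1+\frac{C\log^3b}{h}\right).$$

The idea is that, in the absence of bundles, most comparable pairs in a small part of the cube lie close together in the sorted order. Small sets contain few comparable pairs, so a random chain rarely meets $R$ twice.

*Proof.* Let $X_0\subset X_1\subset\dots\subset X_b$ be a uniformly random maximal chain of subsets of $\{1,\dots,b\}$. For $h\le i,j\le b-h$, set
$$\rho_i=\Pr(X_i\in R),\qquad\rho_{ij}=\Pr(X_i\in R\text{ and }X_j\in R).$$
Define $L=2^{\tau+1}mb^2$, so that $\log L=O(\log b)$, and let
$$\gamma_D=\begin{cases}2/b^2+(\tau\log L)/h&\text{if }D<\tau,\\ 2/b^2&\text{if }D\ge\tau.\end{cases}$$
Steps 1–3 prove that
$$\rho_{ij}\le\gamma_{j-i}\,(\rho_i+\rho_j)\qquad(h\le i<j\le b-h).\tag{1}$$

*Step 1: restricting to a few coordinates.* Fix $i<j$ and let $t=\min\{j-i,\tau\}$. Choose disjoint sets $A,B,T\subseteq\{1,\dots,b\}$ with
$$|A|=i-h,\qquad|B|=j-i-t,\qquad|T|=2h+t.$$
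Such sets exist because the sizes add up to $j+h\le b$. Note that $|T|\le3h$.

We define a bipartite graph. Its lower vertices are the sets $A\cup Y$ with $Y\subset T$ and $|Y|=h$. Its upper vertices are the sets $A\cup B\cup Y'$ with $Y'\subset T$ and $|Y'|=h+t$. Two vertices are adjacent when $Y\subset Y'$. Lower vertices have size $i$ and upper vertices have size $j$. Each side has $M=\binom{2h+t}{h}$ vertices, and every vertex has degree $\Delta=\binom{h+t}{t}$.

Let $V$ be the set of vertices that lie in $R$, and let $E$ be the set of edges with both ends in $V$. If $(A,B,T)$ is chosen uniformly, symmetry under permutations of the coordinates gives
$$\mathbb E|V|=M(\rho_i+\rho_j),\qquad\mathbb E|E|=M\Delta\rho_{ij}.$$
So (1) follows once we show that $|E|\le\gamma_{j-i}\Delta|V|$ for every choice of $(A,B,T)$.

List $V$ in the order inherited from $R$. Divide the list into consecutive *blocks* of $L$ points, the last of which may be shorter.

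*Step 2: edges between blocks.* There are at most $|V|/L$ boundaries between blocks, and each is induced by a cut of $R$. Fix one. For an edge that crosses it, the heavy end minus the light end is $\pm\mathbf 1_{B\cup U}$ for some $t$-element set $U\subset T$. The number of such vectors is
$$2\binom{2h+t}{t}=2\Delta\prod_{a=1}^t\frac{2h+a}{h+a}\le2^{t+1}\Delta.$$

Crossing edges with the same signed difference have distinct light ends. These ends all lie on the same side of the graph, so they agree outside $T$. Any $m$ such edges would form a monotone bundle of width at most $3h$. Hence at most $2^{t+1}\Delta m$ edges cross each boundary. Every edge between two blocks crosses some boundary, so the number of these edges is at most
$$\frac{|V|}{L}\,2^{t+1}\Delta m\le\frac{\Delta|V|}{b^2}.$$

*Step 3: edges within blocks.*

*Case 1: $j-i\ge\tau$.* Here $t=\tau$. Since $h\ge\tau$, $2^\tau\ge b^7$ and $b$ is large,
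$$\Delta\ge\binom{2\tau}{\tau}\ge\frac{4^\tau}{2\tau+1}\ge2^{\tau+2}b^6\ge Lb^2.$$
The number of edges within blocks is therefore at most $L|V|\le\Delta|V|/b^2$.

*Case 2: $j-i<\tau$.* Here $B=\emptyset$. The neighbors of a vertex are obtained by changing $t$ out of $h+t$ available coordinates. So at most $\Delta t/(h+t)\le\Delta\tau/h$ of them differ from the vertex in any given coordinate.

Let $F$ be a nonempty subset of a block. Starting from $F$, and while at least two points remain, pick a coordinate on which they do not all agree and keep the smaller of the two classes. After at most $\log L$ rounds a single point $x$ remains. Every other point of $F$ differs from $x$ in one of the chosen coordinates. Thus $x$ has at most $\Delta(\tau\log L)/h$ neighbors in $F$.

Apply this to a whole block, delete $x$, and repeat until the block is empty. Summing over the blocks shows that at most $|V|\Delta(\tau\log L)/h$ edges lie within blocks.

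In both cases, adding the bound from Step 2 gives $|E|\le\gamma_{j-i}\Delta|V|$. This proves (1).

*Step 4: counting along the chain.* Let $Z$ be the number of indices $i\in[h,b-h]$ with $X_i\in R$, and let $\mu=\mathbb EZ=\sum_i\rho_i$. Put
$$\Gamma=\sum_{D=1}^b\gamma_D\le\frac2b+\frac{\tau^2\log L}{h}=O\!\left(\frac{\log^3b}{h}\right).$$
By (1),
$$\mu^2-\mu\le\mathbb E[Z(Z-1)]=2\sum_{i<j}\rho_{ij}\le4\mu\Gamma.$$
Hence $\mu\le1+4\Gamma$.

The number of members of $R$ with size in $[h,b-h]$ is $\sum_i\rho_i\binom bi\le W\mu$. The number of sets with size outside this interval is at most $2b^h$, which is at most $W/b$ because $h\le b^{2/3}$. Therefore $|R|\le W(1+4\Gamma+1/b)$, and the lemma follows. ∎

#### A.1.4 BDD Size of the BUNDLE_INT Encoding

**Proof of Proposition 1 (first half).** Call an iteration *early* if it starts with $|R|\ge W+N/b$, and *late* otherwise.

*The bundles exist.* In a late iteration, Lemma 2 gives a bundle of width at most $3\tau$. In an early iteration, write $e=|R|-W\ge N/b$ and take
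$$h=\tau+\left\lceil\frac{CW\log^3b}{e}\right\rceil.\tag{2}$$
Since $W=O(N/\sqrt b)$, we have $h=O(\sqrt b\log^3b)$, so $\tau\le h\le b^{2/3}$. Also $e>CW(\log^3b)/h$. By Lemma 3 there is a monotone bundle of width at most $3h$.

*The encoding is exact.* An iteration replaces $r(x_z)$ by $0$. It replaces $r(y_z)$ by $r(y_z)-r(x_1)+r(x_z)$, which is positive because $r(y_z)\ge r(x_1)$. Thus $r$ stays nonnegative and its support loses exactly $m$ points. On termination, $p$ is the sum of the recorded components weighted by their masses. The selector is independent of all other flips, so by Lemma 1 the program has distribution $p$.

*The size.* We count four kinds of nodes. All paths test selector flips first, then private flips, then seed flips, so the diagram respects the evaluation order.

1. *Selector nodes.* There are $Q\le N/m+N/b^2\le2N/b^2$ components. Give each root its own chain of $Q-1$ selector nodes, whose exits lead to the corresponding bit of each component. This takes at most $2N/b$ nodes.

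2. *Library nodes.* There are at most $2^{b/2}+2m^2=O(N/b)$.

3. *Nodes testing private flips.* These cost at most one node for each point removed early and two for each point removed late. At most $n$ points are removed in all, and at most $\min\{n,W+N/b\}$ are removed late. The total is at most $n+\min\{n,W\}+N/b$.

4. *Other seed nodes.* A bundle of width $k$ costs at most $4km/b$. The values of $e$ in the early iterations form an arithmetic progression with difference $m$ inside $[N/b,N]$. Hence
$$\sum_{\text{early}}\frac me\le\frac{mb}{N}+\ln b=O(\log b).$$
There are at most $N/m$ iterations, so (2) and the bound $3\tau$ on late widths give
$$\sum_{\text{all}}km\le3(\tau+1)N+3CW\log^3b\sum_{\text{early}}\frac me=O(N\log b+W\log^4b)=O(N\log b).$$
These nodes therefore number $O(N\log b/b)$.

The four counts add up to $n+\min\{n,W\}+O(N\log b/b)$.

*The running time.* To find a bundle of least width, enumerate the at most $N+1$ cuts, the $3^b$ differences $d$, and the $3^b$ subcubes. For each triple, count the light points $x$ in the subcube for which $x+d$ is heavy. This takes $\mathrm{poly}(N)$ operations, as does the rest of the construction. ∎

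#### A.1.5 A Lower Bound for Every Encoding

Write $f(\alpha)\in\{0,1\}^b$ for the output of a diagram under an assignment $\alpha$ to its flips. In this section the diagram need only be acyclic.

**Lemma 4.** *Suppose that $\alpha$ and $\alpha'$ differ only in a flip that is tested by a single node. Then $f(\alpha)$ and $f(\alpha')$ are comparable coordinatewise.*

*Proof.* Call the node $u$. From any root, the two computation paths coincide until they reach $u$. A root whose path avoids $u$ has the same value under both assignments. Every other root takes the value computed at $u$. So all output bits that change do so in the same direction. ∎

**Proof of Proposition 1 (second half).** The case $n=1$ is trivial, so let $n\ge2$. Put $n'=\min\{n,W\}$. Choose distinct strings $x_1,\dots,x_n$ such that each of the first $n'$ has exactly $\lfloor b/2\rfloor$ ones. These $n'$ strings are pairwise incomparable. Choose $p$ with support $\{x_1,\dots,x_n\}$ such that
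$$p(x_{j+1})<\left(\frac{p(x_j)}{4N}\right)^{2N}\qquad(1\le j<n).\tag{3}$$
To do so, pick sufficiently small positive values $p(x_2),p(x_3),\dots$ in turn, and give the remaining mass to $x_1$.

Consider a diagram that encodes $p$. We may assume that it has at most $2N$ nodes, and hence tests at most $2N$ flips, since otherwise the bound already holds.

For each flip $c$, fix a most likely value as its *default*, and let $a_c\le1/2$ be the probability of the other value. An assignment *deviates* at $c$ if it gives $c$ that other value. Define
$$\beta(\alpha)=\min\{a_c:\alpha\text{ deviates at }c\},\qquad\beta_j=\max\{\beta(\alpha):f(\alpha)=x_j\},$$
where the empty minimum is $1$. An assignment has positive probability exactly when $\beta(\alpha)>0$.

We claim that
$$(\beta_j/2)^{2N}\le p(x_j)\le2N\beta_j.\tag{4}$$
For the first inequality, take an assignment that attains $\beta_j$. Each flip takes its assigned value with probability at least $\beta_j/2$. The second inequality is trivial if $\beta_j=1$. Otherwise, every assignment with output $x_j$ deviates at some flip with $a_c\le\beta_j$, and a union bound over these flips applies.

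Combining (3) and (4),
$$(\beta_{j+1}/2)^{2N}\le p(x_{j+1})<\left(\frac{p(x_j)}{4N}\right)^{2N}\le(\beta_j/2)^{2N}.$$
Therefore $1\ge\beta_1>\beta_2>\dots>\beta_n>0$.

Fix $j\ge2$. Among the assignments with $f(\alpha)=x_j$ and $\beta(\alpha)=\beta_j$, take one with the fewest deviations. Since $\beta_j<1$, it deviates at a flip $c_j$ with $a_{c_j}=\beta_j$. Let $\alpha'$ be obtained by resetting $c_j$ to its default.

Then $\beta(\alpha')\ge\beta_j>0$, so $f(\alpha')$ lies in the support of $p$. Write $f(\alpha')=x_i$. We have $\beta_i\ge\beta(\alpha')\ge\beta_j$, so $i\le j$. If $i=j$, then $\alpha'$ would attain $\beta_j$ with fewer deviations than $\alpha$. Hence $i<j$.

The flips $c_2,\dots,c_n$ are distinct because the numbers $a_{c_j}=\beta_j$ are distinct. Each of them is tested by at least one node. For $2\le j\le n'$, the outputs $x_i$ and $x_j$ are incomparable, so Lemma 4 shows that $c_j$ is tested by at least two nodes. The size is therefore at least $(n-1)+(n'-1)$. ∎

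**Proof of the Corollary.** With complemented edges, every bundle needs only one chain, by Lemma 1. The third count in Section A.1.4 is then at most $n$. For the lower bound, the construction of the distinct flips $c_2,\dots,c_n$ uses only that the output is a function of the flips. It therefore still gives $n-1$ nodes. ∎

### A.2 Encoding Bounded-Precision Weights (Proposition 2)

**Proof of the upper bound.** Give bias $0$ to any choice whose subvector has sum $0$. An execution reads one flip at each depth, and flips at different depths are distinct. The probability of each output is thus the same product of biases as in BITWISE_INT, so the encoding is exact.

Number the bits from $1$ (least significant) to $b$. Bit $i$ is computed by a decision tree with one node for each aligned subvector of length $2^j$, where $i\le j\le b$. There are $2^{b-j}$ such nodes for the pair $(i,j)$. Summing over all pairs gives fewer than $2N$ nodes, which settles the case $\lambda\ge b$.

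Now let $\lambda<b$ and fix $(i,j)$. By induction on $j$, the function computed at a node is determined by the sums of the $2^{j-i+1}$ consecutive pieces of length $2^{i-1}$ in its subvector. Each sum is an integer in $[0,2^{\lambda+i})$. After reduction, the pair $(i,j)$ therefore contributes at most
$$\min\left\{2^{b-j},\ 2^{(\lambda+i)2^{j-i+1}}\right\}$$
nodes.

The pairs with $(\lambda+i)2^{j-i+1}\le b/2$ contribute at most $b^22^{b/2}$ nodes in total. Every other pair satisfies $2^{b-j}<4(\lambda+i)2^{b-i}/b$. Summing the geometric series in $j$, and then summing over $i$, bounds the size by
$$b^22^{b/2}+\frac{8N}{b}\sum_{i\ge1}\frac{\lambda+i}{2^i}=b^22^{b/2}+\frac{8(\lambda+2)N}{b}=O\!\left(\frac{\lambda N}{b}\right).\qquad∎$$

**Proof of the lower bound.** The *zero pattern* of a list of polynomials at a point records which of them vanish there. We use the following theorem of Rónyai et al. [2001]: over any field, a list of $M\ge s$ polynomials of degree at most $D$ in $s$ variables has at most $\binom{MD+s}{s}$ zero patterns.

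We may assume that $\lambda\le b$, since increasing $\lambda$ only adds inputs. Consider the $2^{\lambda(N-1)}$ weight vectors with $v[0]=1$. Let $s$ be the largest of their minimum BDD sizes, so that $1\le s\le2N$. By adding unreachable nodes and renaming flips, we can encode each vector by a diagram with exactly $s$ nodes and with flips named from $\{1,\dots,s\}$. Ignoring the biases, the number of such diagrams is at most
$$\big(s(s+2)^2\big)^s(s+2)^b=2^{O(bs+b^2)}.$$

Fix one diagram. The probability that it outputs $x$ is a polynomial $P_x$ of degree at most $s$ in the $s$ biases. Consider the polynomials
$$P_x-aP_0\qquad(0\le x<N,\ 0\le a<2^\lambda).$$
Their number $M=2^\lambda N$ satisfies $s\le M\le N^2$. At biases that encode $v$ we have $P_0>0$, and $P_x-aP_0$ vanishes exactly when $a=v[x]$. Different vectors thus give different zero patterns. So one diagram encodes at most $\binom{Ms+s}{s}=2^{O(bs)}$ of the vectors.

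It follows that $\lambda(N-1)=O(bs+b^2)$. For large $b$, this gives $s=\Omega(\lambda N/b)$. ∎
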